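# A Short Convergence Proof for Concurrent Approximation and Optimization

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.**

Ermoliev and Gaivoronski proposed a stochastic optimization method which takes one noisy function value per iteration and steps against the slope of a discounted least squares fit. They proved almost sure convergence to the solution set for a convex objective with Lipschitz gradient on a convex compact set. Their theorem assumes bounded nondegenerate perturbations with zero mean, conditionally unbiased noise of bounded variance, and suitable stepsizes. We give a short proof of this theorem under weaker stepsize conditions. In coordinates attached to the current tangent plane, the normal equations of the fit obey a single matrix recursion, which converges to a constant. The only probabilistic limit theorem needed is the convergence of $L^2$-bounded martingales.

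**KEYWORDS:** Stochastic quasigradient methods, discounted least squares, concurrent approximation and optimization, almost sure convergence.

## 1. OPTIMIZATION FROM NOISY FUNCTION VALUES: INFORMAL DISCUSSION.

The purpose of this paper is to simplify the convergence theory of a method for the problem

$$\min_{x\in X}F(x),\qquad X\subset\mathbb R^n, \tag{1}$$

in which the values of $F$ are observed with noise and its gradient $F_x$ is not observed at all. This happens in the simulation of discrete event systems, where sample paths may jump as $x$ varies.

Stochastic quasigradient methods [5] replace $F_x$ by a statistical estimate. The classical estimate is a finite difference [8], which needs several new observations at each step. Methods which need only one are studied, for example, in [10,13]. Another possibility is to fit a model to the observations already made and to differentiate the model. This approach was developed in [6,7], and related regression estimates appear in extremum seeking [4] and zeroth-order optimization [2].

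We consider the algorithm of Ermoliev and Gaivoronski [6], whose main result, Theorem 2 of that paper, establishes its convergence. The only proof known to us is the original one. Its difficult part is to show that the fitted slope $d^s$ tracks the gradient at the moving iterate $x^s$. In [6] the error is written as an inverse covariance matrix times a centered sum. The sum is then expanded into products of averages of drift, perturbation, noise and Taylor remainder, which are estimated separately. This takes three lemmas on recursions, one on the covariance matrix, and a further lemma in ten steps.

Two observations make the expansion unnecessary.

1. If the intercept is kept as an unknown, the normal equations are linear in the weights, and no products of averages arise. We write these equations with the origin at $x^s$, measure heights from the tangent plane at $x^s$, and take the sampling radius as the unit of length. In these coordinates the newest observation contributes a constant matrix, a martingale difference and a vanishing error.

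2. When the iterate moves, all old observations are transformed by one and the same matrix. It equals $I+o(\beta_s)$, where $\beta_s$ is the rate at which old observations are discounted. The discounting therefore absorbs the change of coordinates.

It follows that the normal equations converge to a nonsingular system with zero right hand side, and this is the tracking property.

Several ingredients are borrowed. The division into a tracking step and a descent step is that of [6]. Shifting the origin of a discounted least squares fit by a transition matrix is the device of Brown's general exponential smoothing [1]. Lemma 1 below is a standard lemma of Chung's type [3,12], and absorbing noise by adding the tail of its series is customary in stochastic approximation [9]. Our contribution is the choice of coordinates and the resulting reduction to one recursion.

Section 2 states the algorithm and the theorem. Section 3 records a by-product, a corrected form of the other convergence theorem of [6]. All proofs are in Appendix A.

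## 2. THE ALGORITHM AND ITS CONVERGENCE.

Fix a constant $C_0>0$ and numerical sequences $r_s>0$, $\rho_s\ge0$ and $\beta_s\in[0,1]$, with $\beta_1=1$. Let $\pi_X$ be the Euclidean projection on $X$.

**Algorithm 1** (formulas (22)–(27) of [6]). Start from $x^1\in X$. Iteration $s$ has three parts.

i. Draw a random vector $v^s$ and make one observation:

$$y^s=x^s+r_sv^s,\qquad \zeta^s=F(y^s)+\varepsilon^s .$$

ii. Put $\alpha_{ss}=\beta_s$ and $\alpha_{is}=(1-\beta_s)\alpha_{i,s-1}$ for $i<s$. Find a solution $(b^s,d^s)$ of

$$\min_{b\in\mathbb R,\ d\in\mathbb R^n}\ \sum_{i=1}^s\alpha_{is}\big(\zeta^i-b-d^T(y^i-x^s)\big)^2. \tag{2}$$

If there are several solutions, any measurable rule may be used to select one.

iii. Make the step

$$x^{s+1}=\pi_X(x^s-\rho_s\gamma_sd^s),\qquad \gamma_s=\min\{1,\,C_0/\|d^s\|\}, \tag{3}$$

with $\gamma_s=1$ if $d^s=0$.

The history of the process is described by increasing $\sigma$-fields $\mathbb B_s$, such that $x^s$ is $\mathbb B_s$-measurable and $v^s,\zeta^s$ are $\mathbb B_{s+1}$-measurable. We write $F^*$ for the optimal value of (1) and $X^*$ for its solution set.

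**Theorem 1.** Assume the following.

1. $X$ is convex and compact.

2. $F$ is continuously differentiable on an open set containing $X$ and the observation points. On $X$ the function $F$ is convex and $F_x$ is Lipschitz.

3. For a constant $C$ and a positive definite matrix $V$,
$$\|v^s\|\le C,\qquad \mathbb E(v^s\mid\mathbb B_s)=0,\qquad \mathbb E(v^sv^{sT}\mid\mathbb B_s)=V,$$
$$\mathbb E(\varepsilon^s\mid\mathbb B_s,v^s)=0,\qquad \mathbb E((\varepsilon^s)^2\mid\mathbb B_s,v^s)\le C .$$

4. The parameters satisfy
$$r_s\to0,\qquad \sum_s\beta_s=\infty,\qquad \sum_s\rho_s=\infty,\qquad \sum_s\frac{\beta_s^2}{r_s^2}<\infty, \tag{4}$$
$$\frac{r_{s-1}}{r_s}=1+o(\beta_s),\qquad \rho_{s-1}=o(\beta_sr_s). \tag{5}$$

Then, with probability 1, $d^s-F_x(x^s)\to0$ and $\operatorname{dist}(x^s,X^*)\to0$. In particular, the sequence $x^s$ has accumulation points, and each of them solves (1).

**Comments.**

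1. Theorem 1 contains Theorem 2 of [6]. Conditions 1–3 are the ones used there. The stepsize condition of [6] includes (4), which forces $\beta_s\to0$, and also
$$(1-\beta_s)\frac{r_{s-1}^2}{r_s^2}=1-\beta_{1s},\qquad \frac{\beta_s}{\beta_{1s}}\to1,\qquad \frac{\rho_{s-1}}{\beta_sr_s^2}\to0 .$$
The first two relations give, for large $s$,
$$\Big|\frac{r_{s-1}}{r_s}-1\Big|\le\Big|\frac{r_{s-1}^2}{r_s^2}-1\Big|=\frac{|\beta_s-\beta_{1s}|}{1-\beta_s}=o(\beta_s).$$
The third gives $\rho_{s-1}=o(\beta_sr_s)$. Hence (5) holds. We do not need the further assumptions of [6] that $r_s$ is monotone, that $\sum\rho_{s-1}^2/r_s^4<\infty$, and that $\rho_{s-1}/\beta_s$ varies slowly.

2. We have made two conventions of [6] explicit. First, $\mathbb B_s$ is introduced there through the iterates, but the proof treats averages of past observations as known, for instance in (A.10) and (A.17) of that paper. So there, as here, it stands for the whole history. Second, $F$ has to be defined at the points $y^s$. If all of them lie in $X$, our proof needs $F$ only on $X$.

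3. For $r_s=s^{-r}$, $\beta_s=s^{-\beta}$ and $\rho_s=s^{-\rho}$, condition 4 holds when
$$r>0,\qquad \beta-r>\tfrac12,\qquad \beta+r<\rho\le1 .$$
In [6] one needs $\beta+2r<\rho$. Thus the choice $(r,\beta,\rho)=(0.2,\,0.75,\,1)$ is covered here but not there.

4. The proof shows that the solution of (2) is eventually unique, so the explicit formula (23) of [6] eventually applies. The proof does not depend on the initial value of the normal equations. One may therefore start with finitely many fictitious observations, discounted like the real ones, in order to run the recursive formulas (26) of [6] from the first step.

## 3. NONSTATIONARY OBJECTIVE FUNCTIONS.

The descent step of the proof also applies when $F$ is accessible only through random approximations $F(s,x,\omega)$, as in the optimization of stationary behavior in [6]. This section is not needed for Theorem 1. Consider the iteration

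$$x^{s+1}=\pi_X(x^s-\rho_s\xi^s),\qquad \xi^s=p^s+a^s+\eta^s, \tag{6}$$

where $p^s$ is a subgradient of $F(s,\cdot,\omega)$ at $x^s$. Here $x^s$ is $\mathbb B_s$-measurable and $\eta^s$ is $\mathbb B_{s+1}$-measurable.

**Proposition 1.** Assume the following.

1. $X$ is convex and compact, $F$ is continuous on $X$, and $X^*$ is convex.

2. Almost surely, the functions $F(s,\cdot,\omega)$ are convex, the sequence $p^s$ is bounded, $a^s\to0$, and
$$F(s,x^s,\omega)-F(x^s)\to0,\qquad \limsup_s\ \sup_{x\in X^*}F(s,x,\omega)\le F^* .$$

3. $\mathbb E(\eta^s\mid\mathbb B_s)=0$ and $\mathbb E\|\eta^s\|^2\le C_s^2$.

4. The numbers $\rho_s\ge0$ satisfy $\rho_s\to0$, $\sum\rho_s=\infty$ and $\sum C_s^2\rho_s^2<\infty$.

Then $\operatorname{dist}(x^s,X^*)\to0$ with probability 1.

**Comment.**

This is Theorem 1 of [6] with two corrections. The variance is printed there as $C_s$, whereas Lemma 8 of [6], on which the proof rests, has $C_s^2$. Also, the condition $\rho_s\to0$ is missing, and it cannot be omitted. Indeed, take $F(s,x,\omega)=F(x)=|x|$ on $[-1,1]$, no noise, $\rho_s=1$ and $x^1=1/2$. The iterates then alternate between $\pm1/2$. If $\inf_sC_s>0$, the printed assumptions imply ours after $C_s$ is multiplied by a constant.

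## APPENDIX A. PROOFS.

Vectors are columns, and $\|\cdot\|$ is the Euclidean norm of a vector or of the entries of a matrix. The symbol $o(\lambda_s)$ stands for a number, vector or matrix which equals $\lambda_se_s$ for large $s$, with $e_s\to0$. Such estimates refer to a fixed sample path.

We use the martingale convergence theorem [11] in the following form. If $m_s$ is $\mathbb B_{s+1}$-measurable, $\mathbb E(m_s\mid\mathbb B_s)=0$ and $\sum\mathbb E\|m_s\|^2<\infty$, then $\sum m_s$ converges a.s.

**Lemma 1.** Let $\lambda_s\ge0$, $\lambda_s\to0$ and $\sum\lambda_s=\infty$. If real numbers $u_s$ satisfy $u_s\le(1-\lambda_s)u_{s-1}+o(\lambda_s)$, then $\limsup u_s\le0$.

**Proof.** Fix $\delta>0$. For all $s$ beyond some $k$ we have $\lambda_s\le1$ and $u_s-\delta\le(1-\lambda_s)(u_{s-1}-\delta)$. Hence

$$u_s-\delta\le(u_k-\delta)\prod_{i=k+1}^s(1-\lambda_i)\to0 .\qquad\blacksquare$$

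The next lemma is the core of the argument. It does not use the convexity of $F$.

**Lemma 2.** Under the conditions of Theorem 1, $d^s-F_x(x^s)\to0$ a.s.

**Proof.**

*1. The normal equations.* Put $g^s=F_x(x^s)$, and let $L_s(y)=F(x^s)+g^{sT}(y-x^s)$ be the tangent plane at $x^s$. Define

$$\phi_s(y)=\begin{pmatrix}1\\ (y-x^s)/r_s\end{pmatrix},\qquad w_s(y,\zeta)=\begin{pmatrix}\phi_s(y)\\ (\zeta-L_s(y))/r_s\end{pmatrix},$$

$$M_s=\sum_{i=1}^s\alpha_{is}\,\phi_s(y^i)\,w_s(y^i,\zeta^i)^T=(G_s\ \ h_s).$$

Here $G_s$ is square of order $n+1$, and $h_s$ is the last column. The residual in (2) is

$$\zeta-b-d^T(y-x^s)=r_s\Big(\frac{\zeta-L_s(y)}{r_s}-\theta^T\phi_s(y)\Big),\qquad \theta=\begin{pmatrix}(b-F(x^s))/r_s\\ d-g^s\end{pmatrix}.$$

So the normal equations of (2) read $G_s\theta=h_s$. It suffices to prove that

$$M_s\to M^*=\begin{pmatrix}1&0&0\\0&V&0\end{pmatrix}\quad\text{a.s.} \tag{A.1}$$

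Indeed, $G_s$ then has an invertible limit and $h_s\to0$. Hence $\theta\to0$, and in particular $d^s-g^s\to0$.

*2. The old observations.* Put $q_s=r_{s-1}/r_s$. For all $(y,\zeta)$ we have $w_s(y,\zeta)=T_sw_{s-1}(y,\zeta)$, where

$$T_s=\begin{pmatrix}1&0&0\\ (x^{s-1}-x^s)/r_s&q_sI&0\\ \big(F(x^{s-1})-L_s(x^{s-1})\big)/r_s&q_s(g^{s-1}-g^s)^T&q_s\end{pmatrix}.$$

The last row expresses the identity

$$L_{s-1}(y)-L_s(y)=F(x^{s-1})-L_s(x^{s-1})+(g^{s-1}-g^s)^T(y-x^{s-1}).$$

Likewise $\phi_s=T_s'\phi_{s-1}$, where $T_s'$ is $T_s$ without its last row and column. The rule for the weights therefore gives

$$M_s=(1-\beta_s)\,T_s'M_{s-1}T_s^T+\beta_s\,\phi_s(y^s)\,w_s(y^s,\zeta^s)^T. \tag{A.2}$$

By (3) and (5), $\|x^s-x^{s-1}\|\le C_0\rho_{s-1}=o(\beta_sr_s)$ and $q_s=1+o(\beta_s)$. Since $F_x$ is bounded and Lipschitz on $X$, it follows that

$$T_s=I+o(\beta_s),\qquad T_s'=I+o(\beta_s). \tag{A.3}$$

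*3. The new observation.* The vectors $v^s$ are bounded, and $F_x$ is uniformly continuous near $X$. Hence $F(y^s)-L_s(y^s)=o(r_s)$, and

$$\phi_s(y^s)\,w_s(y^s,\zeta^s)^T=M^*+N_s+o(1), \tag{A.4}$$

where

$$N_s=\begin{pmatrix}0&v^{sT}&\varepsilon^s/r_s\\ v^s&v^sv^{sT}-V&v^s\varepsilon^s/r_s\end{pmatrix}.$$

Condition 3 gives $\mathbb E(N_s\mid\mathbb B_s)=0$ and $\mathbb E\|N_s\|^2=O(r_s^{-2})$. By (4) and the martingale convergence theorem, $\sum\beta_sN_s$ converges a.s. Fix a path on which it converges. Then $R_s=\sum_{i>s}\beta_iN_i\to0$.

*4. Passage to the limit.* Substituting (A.3) and (A.4) in (A.2), we get

$$M_s-M^*=(1-\beta_s)(M_{s-1}-M^*)+\beta_sN_s+o(\beta_s)(1+\|M_{s-1}\|).$$

Put $A_s=M_s-M^*+R_s$. Since $\beta_sN_s+R_s=R_{s-1}$, this becomes

$$A_s=(1-\beta_s)A_{s-1}+\beta_sR_{s-1}+o(\beta_s)(1+\|M_{s-1}\|).$$

Now $R_{s-1}\to0$ and $\|M_{s-1}\|\le\|A_{s-1}\|+O(1)$. Thus, for large $s$,

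$$\|A_s\|\le(1-\beta_s/2)\|A_{s-1}\|+o(\beta_s).$$

By (4) we have $\beta_s\to0$ and $\sum\beta_s=\infty$, so Lemma 1 gives $A_s\to0$. This proves (A.1). $\blacksquare$

It remains to carry out the descent step. Let $W(x)=\operatorname{dist}(x,X^*)^2$, and let $\hat x^s$ be the projection of $x^s$ on the convex compact set $X^*$. Since $\pi_X$ is nonexpansive, a step $x^{s+1}=\pi_X(x^s-t_s\xi^s)$ satisfies

$$W(x^{s+1})\le\|x^s-t_s\xi^s-\hat x^s\|^2=W(x^s)-2t_s\,\xi^{sT}(x^s-\hat x^s)+t_s^2\|\xi^s\|^2. \tag{A.5}$$

**Lemma 3.** Let $F$ be continuous on the compact set $X$, and let $x^s\in X$. Let $t_s\ge0$, $t_s\to0$ and $\sum t_s=\infty$. If

$$W(x^{s+1})\le W(x^s)-2t_s(F(x^s)-F^*)+o(t_s)+m_s \tag{A.6}$$

and $\sum m_s$ converges, then $W(x^s)\to0$.

**Proof.** Fix $\delta>0$. On the compact set $\{x\in X:W(x)\ge\delta\}$ the function $F-F^*$ is bounded away from zero, and $W$ is bounded. So there is $c>0$ such that $2(F-F^*)\ge c(W-\delta)$ on all of $X$. Put $u_s=W(x^s)-\delta+\sum_{i\ge s}m_i$. The tail of the series tends to zero, so (A.6) gives

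$$u_{s+1}\le(1-ct_s)u_s+o(t_s).$$

By Lemma 1, $\limsup W(x^s)\le\delta$. Since $\delta$ is arbitrary, $W(x^s)\to0$. $\blacksquare$

**Proof of Theorem 1.**

By Lemma 2, $d^s=F_x(x^s)+o(1)$ on almost every path. On such a path $d^s$ is bounded, so $\gamma_s$ is bounded away from zero. By (4) and (5), the numbers $t_s=\rho_s\gamma_s$ then satisfy $t_s\to0$ and $\sum t_s=\infty$. The convexity of $F$ and the boundedness of $X$ give

$$d^{sT}(x^s-\hat x^s)\ge F(x^s)-F^*+o(1).$$

Hence (A.5) with $\xi^s=d^s$ yields (A.6) with $m_s=0$, and Lemma 3 gives $W(x^s)\to0$. The assertion about accumulation points follows because $X$ and $X^*$ are compact. $\blacksquare$

**Proof of Proposition 1.**

By the subgradient inequality and condition 2, almost surely

$$(p^s+a^s)^T(x^s-\hat x^s)\ge F(s,x^s,\omega)-F(s,\hat x^s,\omega)+o(1)\ge F(x^s)-F^*+o(1).$$

Also $\rho_s^2\|\xi^s\|^2\le o(\rho_s)+2\rho_s^2\|\eta^s\|^2$. Hence (A.5) with $t_s=\rho_s$ yields (A.6) with

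$$m_s=-2\rho_s\,\eta^{sT}(x^s-\hat x^s)+2\rho_s^2\|\eta^s\|^2 .$$

The vector $x^s-\hat x^s$ is bounded and $\mathbb B_s$-measurable, so the series of the first terms converges a.s. by the martingale convergence theorem. The second terms are nonnegative, and their sum has finite expectation. Lemma 3 now applies. $\blacksquare$
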